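# Attaining the hull bound at a fixed ε by moving the origin of the ε-approximate perspective function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-approximate perspective function of Furman, Sawaya and Grossmann is a standard way to pass the hull reformulation of a convex disjunctive program to a nonlinear solver. In general it yields the hull bound only as ε tends to zero, where solvers break down. The formula singles out the origin, and we ask what is gained by moving that point instead of reducing ε. For terms given by continuous convex functions and explicit bounds, we show that suitable points, which we call anchors, give exactly the hull bound for every ε in (0,1]. Moving each anchor to the point where its constraints were last evaluated, and solving again, produces bounds that increase to the hull bound. Neither result needs a constraint qualification. If the hull relaxation has an optimal dual solution, the error after N solves is at most Ψε/N, for an explicit constant Ψ. This guarantee is optimal in the worst case over dimensions, instances and solver tie-breaking. No deterministic scheme improves it by using, in each solve, a bounded number of valid linear cuts and anchored constraints with parameter at least ε.

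**Keywords:** disjunctive convex sets; perspective function; hull relaxation; method of multipliers; MINLP

## 1. Introduction

Convex disjunctions model alternative operating modes in process synthesis, layout and unit commitment. Branch-and-bound methods for these problems often use the hull relaxation, in which every disjunction is replaced by its convex hull.

Let the finite set $J$ index the terms of all the disjunctions in a model, and let term $j$ be

$$C_j=\{y\in D_j \mid G_j(y)\le 0\}.$$

We assume throughout that $D_j\subset\mathbb R^{n_j}$ is compact and convex, and that the components of $G_j$ are continuous and convex on $D_j$. We also assume that some components, called the *bounds*, are affine and by themselves define a nonempty polytope $B_j\subseteq D_j$. The set $C_j$ may be empty. Write $\bar y=(1,y)$, $z_j=(\lambda_j,\nu_j)$ and

$$K_j=\{0\}\cup\{\lambda\bar y \mid 0\le\lambda\le1,\ y\in C_j\},\qquad K=\prod_{j\in J}K_j .$$

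The convex hull of a disjunction consists of the points $\sum\nu_j$ with $z_j\in K_j$ and $\sum\lambda_j=1$, the sums running over its terms [5,21]. The hull relaxation therefore has the form

$$Z^*=\min\{f(z)\mid z\in K\}. \tag{1}$$

Here $f$ is any proper closed convex function. It carries the objective and, through the value $+\infty$, the equations $\sum\lambda_j=1$, the global and logic constraints, and any branching decisions. Purely linear terms may also be absorbed into $f$. We call $Z^*$ the *hull bound*.

The natural description $\lambda G_j(\nu/\lambda)\le0$ of $K_j$ cannot be evaluated at $\lambda=0$. Furman, Sawaya and Grossmann [11] replace it by

$$u\,G_j(\nu/u)-w\,G_j(0)\le0,\qquad w=\varepsilon(1-\lambda),\quad u=\lambda+w. \tag{2}$$

This is exact for $\lambda\in\{0,1\}$, but it creates a trade-off. In their experiments, $\varepsilon=10^{-10}$ solved only 23 of 52 instances, while large values weakened the bound and caused time-outs. They left the best choice of $\varepsilon$ open.

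Formula (2) contains a second choice, the point $0$. Suppose we replace it by an *anchor* $a\in D_j$:

$$u\,G_j(y)-w\,G_j(a)\le0,\qquad y=\frac{\nu+wa}{u}. \tag{3}$$

*Can the hull bound be reached at a fixed $\varepsilon$ by choosing the anchors, and can this be done without first solving (1)?* We answer both questions affirmatively.

- Some choice of anchors, depending on $f$, gives the hull bound for all $\varepsilon\in(0,1]$ at once (Proposition 2).
- Solving the relaxation, setting $a\leftarrow y$ and repeating gives valid bounds that increase to $Z^*$ (Proposition 3). The model never grows, and no denominator falls below $\varepsilon$.
- If (1) has an optimal dual solution, the errors of all the solves together are $O(\varepsilon)$, and the $N$th is $O(\varepsilon/N)$ (Proposition 4).
- On a fixed instance satisfying Slater's condition, the second solve already has error $o(\varepsilon)$. With a nondegeneracy condition and one round of linear cuts, the $N$th has error $O(\varepsilon^N)$ (Proposition 5).
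- The guarantee of Proposition 4, including its constant, is worst-case optimal among deterministic schemes built from boundedly many anchored constraints and linear cuts. If the anchor stays at the origin, such a scheme may make no progress at all (Proposition 6).

Section 2 discusses earlier work, and Section 3 contains the proofs. Section 4 gives an example, and Section 5 concludes.

## 2. Literature Review

One group of methods perturbs the perspective function. The formulas of Lee and Grossmann [16] and Sawaya and Grossmann [20] preceded (2), and Ceria and Soares [5] use a logarithmic barrier. These methods apply to general convex terms, and they approach the hull bound by sending a parameter to zero.

A second group uses conic structure to avoid the division. Examples are the formulations of Günlük and Linderoth [12], Bernal Neira and Grossmann [2], and Gusev and Bernal Neira [13]. They are exact, but they need a suitable representation of the terms and a solver that supports it.

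A third group builds an outer approximation from linear inequalities, such as the perspective cuts of Frangioni and Gentile [10] (see also [4]). Kılınç, Linderoth and Luedtke [15] refine such an approximation iteratively for split disjunctions. These methods reach the strength of the hull in the limit by accumulating constraints.

The closest work is that of Frangioni, Furini and Gentile [8,9] on separable costs of semicontinuous variables. Their reformulation translates each variable, and it is essentially (3) with $\varepsilon=1$ applied to the epigraph of a univariate cost. In [9], an optimal dual solution of the perspective relaxation is used to obtain a reformulation with the same bound. Wu, Sun, Li and Zheng [22] reach the perspective bound for semicontinuous quadratic programs with parameters obtained from a conic program. Proposition 2 extends this phenomenon to general terms and every $\varepsilon$, even when no dual solution exists. Proposition 3 removes the need to solve the strong relaxation beforehand. Table 1 summarizes the comparison.

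**Table 1: Ways of computing a bound from the hull reformulation**

| | General terms | Hull bound (exactly or in the limit) | No vanishing divisor | Fixed size | Single solve |
|---|:-:|:-:|:-:|:-:|:-:|
| Formula (2), fixed ε | X | | X | X | X |
| Formula (2), ε → 0 | X | X | | X | X |
| Conic formulations [2,12,13] | | X | X | X | X |
| Linear cuts [4,10,15] | X | X | X | | |
| Precomputed reformulations [9,22] | | X | X | X | |
| Moving anchors | X | X | X | X | |

Several of our tools are classical. Updating a smooth approximation instead of driving its parameter to a limit is the principle of the method of multipliers [3,19]. Proposition 4 follows the telescoping pattern used for Bregman proximal methods [6], and Proposition 2 uses lexicographic separation [17]. Proposition 6 uses a resisting oracle [18] in a geometry close to $\ell_\infty$, as in [7,14]. Those lower bounds, and the ones in [1], concern gradient, proximal or ball oracles, whereas ours concerns solves of relaxations.

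## 3. The Anchored Formulation and the Re-anchoring Procedure

Let $P_j=\{\lambda\bar y\mid\lambda\ge0,\ y\in D_j\}$, which is a closed convex cone. Define $\tilde G_j(\lambda\bar y)=\lambda G_j(y)$ on $P_j$. The components of $\tilde G_j$ are continuous, positively homogeneous and subadditive.

Fix $0<\varepsilon\le1$ and $a\in D_j$. For $0\le\lambda\le 1$, the quantities in (2) and (3) satisfy

$$z_j+w\bar a=u\bar y,\qquad 0\le w\le\varepsilon\le u. \tag{4}$$

The left-hand side of (3) is the convex mapping

$$H_j(z_j)=\tilde G_j(z_j+w\bar a)-wG_j(a),$$

whose domain consists of the points $z_j=u\bar y-w\bar a$ with $(\lambda,y)\in[0,1]\times D_j$. Let $Q_j(a,\varepsilon)$ be the set where $H_j\le0$. For anchors $a=(a_j)_{j\in J}$, define

$$Z(a,\varepsilon)=\min\{f(z)\mid z_j\in Q_j(a_j,\varepsilon),\ j\in J\}. \tag{5}$$

These definitions also make sense for $\varepsilon=0$, where they give $K_j$ and $Z^*$. For $\varepsilon=1$ we have $u=1$, so (3) involves no division.

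We first check that every anchor gives a correct mixed-integer formulation. For $a=0$ this is due to [11].

**Proposition 1** The set $Q_j(a,\varepsilon)$ is compact and convex, and

$$K_j\subseteq Q_j(a,\varepsilon)\subseteq\{\lambda\bar x\mid 0\le\lambda\le1,\ x\in B_j\}.$$

The sets $K_j$ and $Q_j(a,\varepsilon)$ have the same points with $\lambda\in\{0,1\}$.

**Proof:** The mapping $H_j$ is continuous and convex on a compact convex domain. Subadditivity gives

$$H_j(z_j)\le\tilde G_j(z_j)\qquad\text{for } z_j\in P_j,\ \lambda\le1, \tag{6}$$

which proves the first inclusion. For a bound $c^Ty-\beta\le0$, constraint (3) reads $c^T\nu\le\beta\lambda$. Since $B_j$ is a nonempty polytope, the bounds force $\nu\in\lambda B_j$. This is the second inclusion, and it gives $\nu=0$ at $\lambda=0$. At $\lambda=1$, constraint (3) reads $G_j(\nu)\le0$. ∎

Thus $Z(a,\varepsilon)\le Z^*$ for all anchors. The next result shows that equality can always be arranged.

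**Proposition 2** There are anchors $a^*$ such that $Z(a^*,\varepsilon)=Z^*$ for every $0<\varepsilon\le1$.

**Proof:** Let $\succ$ denote the lexicographic order. If a convex set $T$ does not contain $0$, there is a matrix $L$ with $Lv\succ0$ for all $v\in T$. To see this, take as first row a nonzero linear functional that is nonnegative on $T$, and continue by induction inside its kernel. Apply this to $T=K-W$, where $W=\{z\mid f(z)<Z^*\}$, and write $Lz=\sum_jL_jz_j$.

If $C_j\neq\emptyset$, let $a_j^*$ be a lexicographic minimizer of $L_j\bar y$ over the compact set $C_j$. For $z_j\in Q_j(a_j^*,\varepsilon)$ we have $uG_j(y)\le wG_j(a_j^*)\le0$, so $y\in C_j$. By (4),

$$L_j(z_j-\lambda_j\bar a_j^*)=u\,L_j(\bar y-\bar a_j^*)\succeq0. \tag{7}$$

If $C_j=\emptyset$, let $\gamma(y)$ be the largest component of $G_j(y)$, and let $a_j^*$ minimize $\gamma$ over $D_j$. Then $\gamma(a_j^*)>0$, and (3) gives $u\gamma(a_j^*)\le u\gamma(y)\le w\gamma(a_j^*)$. Hence $\lambda_j=u-w=0$ and $z_j=0$, so the left-hand side of (7) vanishes.

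Now let $z$ be feasible in (5) with these anchors, and put $z'_j=\lambda_j\bar a_j^*$. Then $z'\in K$ and $L(z-z')\succeq0$. If $z$ were in $W$, we would have $L(z'-z)\succ0$. Therefore $f(z)\ge Z^*$. ∎

Linear cuts cannot replace the anchors in this statement. Take one term with $G(y)=\|y\|_2^2-1$ and bounds $[-2,2]^2$. Minimize the first coordinate of $\nu$ on the line where $\lambda$ and the second coordinate both equal $1/2$. The only point of $K$ on this line has $\nu=(0,1/2)$, so $Z^*=0$. Constraint (2) is strict at that point. Every valid linear inequality is either strict there or holds on the whole line. Hence (2) together with finitely many cuts always gives a negative bound, while the anchor $(0,1)$ gives $0$.

The proof of Proposition 2 does not say how to find good anchors. We use the following procedure.

> **Re-anchoring.** Fix $0<\varepsilon\le1$ and any anchors $a^1$. For $k=1,2,\dots$, let $Z_k=Z(a^k,\varepsilon)$. If $Z_k=+\infty$, stop, since (1) is then infeasible. Otherwise take any optimal solution $z^k$ of (5), and for each $j$ set
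> $$a_j^{k+1}=\frac{\nu_j^k+\varepsilon(1-\lambda_j^k)\,a_j^k}{(1-\varepsilon)\lambda_j^k+\varepsilon}.$$

If $0\in D_j$ for all $j$, one may start from $a^1=0$, so that the first solve is the relaxation of [11]. We write $w_j^k,u_j^k$ for the values of $w,u$ at $z_j^k$.

The analysis rests on the fact that successive solutions can be added without adding their errors. For $\omega\ge0$, let

$$S_j(a,\omega)=\{z_j\mid z_j+\omega\bar a\in P_j,\ \ \tilde G_j(z_j+\omega\bar a)\le\omega G_j(a)\}.$$

Then $z_j\in Q_j(a,\varepsilon)$ if and only if $0\le\lambda\le1$ and $z_j\in S_j(a,\varepsilon(1-\lambda))$.

**Lemma 1**

(a) $S_j(a,\omega)\subseteq S_j(a,\omega')$ for $\omega\le\omega'$, and $cS_j(a,\omega)=S_j(a,c\omega)$ for $c>0$.

(b) If $z_j\in Q_j(a,\varepsilon)$, with $w$ and $y$ as in (4), then $z_j+S_j(y,\varepsilon)\subseteq S_j(a,w)$.

(c) Let $z_j^l\in S_j(a^l,\omega^l)$ with $0\le\lambda^l\le1$, $a^l\in D_j$ and $\omega^l\to0$. Then the sequence is bounded and its cluster points lie in $K_j$.

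**Proof:** Part (a) follows from subadditivity and homogeneity. For (b), let $z_j'\in S_j(y,\varepsilon)$. Since $\varepsilon\le u$, part (a) gives $z'_j\in S_j(y,u)$. Hence

$$\tilde G_j(z_j'+z_j+w\bar a)=\tilde G_j(z_j'+u\bar y)\le uG_j(y)\le wG_j(a).$$

Part (c) holds because $D_j$ is compact, $P_j$ is closed and $\tilde G_j$ is continuous. ∎

**Proposition 3** If the procedure does not stop, then $Z_1\le Z_2\le\cdots$ and $Z_k\to Z^*$. If $Z^*$ is finite, every cluster point of the averages $\frac1N\sum_{k=1}^Nz^k$ is an optimal solution of (1).

**Proof:** We have $z_j^{k+1}\in S_j(a_j^{k+1},\varepsilon)$. Lemma 1 therefore gives

$$z_j^k+z_j^{k+1}\in S_j(a_j^k,w_j^k)\subseteq S_j(a_j^k,w_j^k+w_j^{k+1}).$$

Divide by $2$. Since $w$ is affine in $\lambda$, the midpoint of $z^k$ and $z^{k+1}$ is feasible in the $k$th relaxation. Thus $Z_k\le(Z_k+Z_{k+1})/2$, that is, $Z_k\le Z_{k+1}$.

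Next, Lemma 1(b) and backward induction on $k$ give $z_j^k+\dots+z_j^N\in S_j(a_j^k,\varepsilon)$ for $k=N,\dots,1$. Consequently,

$$\frac1N\sum_{k=1}^Nz_j^k\in S_j\!\left(a_j^1,\frac\varepsilon N\right),\qquad f\!\left(\frac1N\sum_{k=1}^Nz^k\right)\le Z_N\le Z^*. \tag{8}$$

By Lemma 1(c), the averages have cluster points, and any such point $z$ lies in $K$. Since $f$ is closed, $Z^*\le f(z)\le\lim Z_N\le Z^*$. ∎

In the sense of (8), $N$ solves with parameter $\varepsilon$ do the work of one solve with parameter $\varepsilon/N$.

To estimate the errors $\Delta_k=Z^*-Z_k$, we pass to the dual. For prices $\pi_j\in\mathbb R^{1+n_j}$ and multipliers $\mu_j\ge0$, let

$$\sigma(\pi)=\inf_z\{f(z)-\pi^Tz\},\qquad \rho_j=\min_{y\in D_j}\{\pi_j^T\bar y+\mu_j^TG_j(y)\},$$

$$\psi_j(y)=\pi_j^T\bar y+\mu_j^TG_j(y)-\rho_j .$$

The function $\psi_j$ has minimum $0$ on $D_j$. By (4),

$$\pi_j^Tz_j+\mu_j^TH_j(z_j)=\lambda_j\rho_j+u\,\psi_j(y)-w\,\psi_j(a_j). \tag{9}$$

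Minimizing (9) over $(\lambda_j,y)\in[0,1]\times D_j$ gives the Lagrangian dual function of (5):

$$d_\varepsilon(\pi,\mu)=\sigma(\pi)+\sum_{j\in J}\min\{\rho_j,\,-\varepsilon\psi_j(a_j)\}\ \le\ Z(a,\varepsilon). \tag{10}$$

We call $(\pi,\mu)$ an *optimal dual solution* if equality holds. The case $\varepsilon=0$ is the dual of (1). At an optimal dual solution of the $k$th relaxation, (9) forces $\psi_j(a_j^{k+1})=0$. Re-anchoring thus makes the penalty $\varepsilon\psi_j(a_j)$ vanish at the latest multipliers, as a proximal term would.

For $0\le\ell<1$, define

$$q=\frac{\varepsilon(1-\ell)}{\ell+\varepsilon(1-\ell)},\qquad R_N(\varepsilon,\ell)=\frac{\varepsilon(1-\ell)}{\sum_{k=0}^{N-1}q^{-k}}=\begin{cases}\varepsilon/N&\text{if }\ell=0,\\[4pt] \dfrac{\ell q^N}{1-q^N}&\text{if }\ell>0.\end{cases} \tag{11}$$

**Proposition 4** Let $(\pi,\mu)$ be an optimal dual solution of (1), and let $\Psi=\sum_j\psi_j(a_j^1)$. Then

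$$\sum_{k=1}^\infty\Delta_k\le\varepsilon\sum_{j\in J}(1-\lambda_j^1)\psi_j(a_j^1)\le\varepsilon\Psi. \tag{12}$$

If $\lambda_j^k\ge\ell$ for all $j$ and all $k\le N$, then $\Delta_N\le\Psi R_N(\varepsilon,\ell)$. In particular, $\Delta_N\le\Psi\varepsilon/N$ with no condition on the $\lambda_j^k$.

**Proof:** We have $Z_k\ge\sigma(\pi)+\pi^Tz^k$ and $Z^*=\sigma(\pi)+\sum_j\min\{\rho_j,0\}$. Hence

$$\Delta_k\le\sum_{j\in J}\left(\min\{\rho_j,0\}-\pi_j^Tz_j^k\right). \tag{13}$$

Since $\mu_j^TH_j(z_j^k)\le0$ and $\lambda_j^k\rho_j\ge\min\{\rho_j,0\}$, identity (9) gives

$$\min\{\rho_j,0\}-\pi_j^Tz_j^k\le w_j^k\psi_j(a_j^k)-u_j^k\psi_j(a_j^{k+1}). \tag{14}$$

Sum over $j$ and $k$. As $w_j^{k+1}\le\varepsilon\le u_j^k$ and $\psi_j\ge0$, every partial sum is at most $\sum_jw_j^1\psi_j(a_j^1)$. This proves (12).

Now let $\Psi_k=\sum_j\psi_j(a_j^k)$. If $\lambda_j^k\ge\ell$, then $w_j^k\le\varepsilon(1-\ell)$ and $u_j^k\ge\varepsilon(1-\ell)/q$. Therefore

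$$\Delta_k\le\varepsilon(1-\ell)\left(\Psi_k-\Psi_{k+1}/q\right).$$

Multiply by $q^{-(k-1)}$, sum over $k\le N$, and use $\Delta_k\ge\Delta_N$. ∎

We next fix the instance and let $\varepsilon$ be small. We say that *Slater's condition* holds if some $\hat z$ with $f(\hat z)<\infty$ satisfies $0<\hat\lambda_j<1$ and $G_j(\hat\nu_j/\hat\lambda_j)<0$ for all $j$.

**Lemma 2** Under Slater's condition, (5) has optimal dual solutions for all anchors and all $0\le\varepsilon\le1$. They all lie in a ball that does not depend on the anchors or on $\varepsilon$.

**Proof:** Consider the convex function

$$V(v,b)=\inf\{f(z-v)\mid H_j(z_j)\le b_j,\ j\in J\}.$$

By Proposition 1, $V(0,0)=Z(a,\varepsilon)$ is at least the minimum $\underline Z$ of $f$ over a fixed compact set. By (6), the point $z=\hat z+v$ is feasible whenever $\|(v,b)\|\le\delta$, for some $\delta>0$ independent of $a$ and $\varepsilon$. Hence $V\le f(\hat z)$ on that ball. It follows that $V$ has subgradients at $(0,0)$, all of norm at most $(f(\hat z)-\underline Z)/\delta$.

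Finally, $\inf_{v,b}\{V(v,b)+\pi^Tv+\mu^Tb\}$ equals $d_\varepsilon(\pi,\mu)$ if $\mu\ge0$, and $-\infty$ otherwise. The optimal dual solutions are therefore exactly the negatives of these subgradients. ∎

Let $s_j$ denote the part of $\pi_j$ that multiplies $\nu_j$. Let $J_0$ be the set of terms that have $\lambda_j=0$ in some optimal solution of (1).

**Proposition 5** Assume Slater's condition, and fix $a^1$.

(a) $\sum_{k\ge2}\Delta_k=o(\varepsilon)$ as $\varepsilon\to0$.

(b) Suppose also that the vectors $s_j$, $j\in J_0$, are the same in all optimal dual solutions of (1), and that one of these solutions has $\rho_j>0$ for all $j\in J_0$. Take $s_j^1$ from an optimal dual solution of the first relaxation, and add to all later relaxations the valid cuts

$$(s_j^1)^T\nu_j\ge\lambda_j\min_{y\in C_j}(s_j^1)^Ty,\qquad j\in J. \tag{15}$$

Then there are $c,\varepsilon_0>0$ such that $0\le\Delta_k\le(c\varepsilon)^k$ for all $k\ge1$ and all $\varepsilon\le\varepsilon_0$. If $J_0=\emptyset$, the cuts may be omitted.

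**Proof:** Take any sequence $\varepsilon_l\to0$, together with optimal primal solutions and optimal dual solutions $(\pi^l,\mu^l)$ of the first relaxation. By Lemmas 1(c) and 2, along a subsequence these converge to some $z^*\in K$ and $(\pi,\mu)$. Since $f$ is closed and $Z_1\le Z^*$, the point $z^*$ is optimal and $Z_1\to Z^*$. Moreover, $d_0(\pi^l,\mu^l)\ge d_{\varepsilon_l}(\pi^l,\mu^l)=Z_1$, and $d_0$ is upper semicontinuous. So $(\pi,\mu)$ is an optimal dual solution of (1).

(a) Let $\rho_j^l,\psi_j^l$ correspond to $(\pi^l,\mu^l)$. Since $z^*\in K$,

$$\sigma(\pi^l)\le f(z^*)-(\pi^l)^Tz^*\le Z^*-\sum_j\lambda_j^*\rho_j^l .$$

In (10), bound each minimum by the average of its two entries with weights $\lambda_j^*$ and $1-\lambda_j^*$. This gives $\Delta_1\ge\varepsilon_l\sum_j(1-\lambda_j^*)\psi_j^l(a_j^1)$. Subtracting from (12), we obtain

$$\frac1{\varepsilon_l}\sum_{k\ge2}\Delta_k\le\sum_j\left[(1-\lambda_j^1)\psi_j(a_j^1)-(1-\lambda_j^*)\psi_j^l(a_j^1)\right].$$

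The right-hand side tends to $0$, because $\lambda^1\to\lambda^*$ and $\psi_j(a_j^1)$ is continuous in $(\pi_j,\mu_j)$. The sequence $\varepsilon_l$ was arbitrary, so (a) follows.

(b) Now fix an optimal dual solution of (1) with $\rho_j>0$ on $J_0$. By the first paragraph and uniqueness, $s_j^1\to s_j$ for $j\in J_0$. For small $\varepsilon$ we thus have $\|s_j^1-s_j\|\operatorname{diam}B_j\le\rho_j$ on $J_0$.

Let $j\in J_0$ and $k\ge2$. If $\lambda_j^k>0$, write $z_j^k=\lambda_j^k\bar x$ with $x\in B_j$, and let $y\in C_j$ attain the minimum in (15). Then

$$\pi_j^T\bar x=\pi_j^T\bar y+s_j^T(x-y)\ge\rho_j+(s_j-s_j^1)^T(x-y)\ge0 .$$

If $\lambda_j^k=0$, then $z_j^k=0$. In both cases, term $j$ contributes at most $0$ to (13).

The optimal set of (1) is compact. Hence there is $\ell>0$ such that $\lambda_j\ge2\ell$ on it for all $j\notin J_0$. For small $\varepsilon$, we have $\lambda_j^k\ge\ell$ for all these $j$ and all $k$. Otherwise Lemma 1(c) and $f(z^k)\le Z^*$ would produce an optimal solution with $\lambda_j\le\ell$.

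Put $\Phi_1=\Psi$ and $\Phi_k=\sum_{j\notin J_0}\psi_j(a_j^k)$ for $k\ge2$. Then (13) and (14) give

$$0\le\Delta_k\le\varepsilon\Phi_k-\ell\,\Phi_{k+1}\qquad\text{for all }k\ge1 .$$

Hence $\Delta_k\le\Psi\varepsilon(\varepsilon/\ell)^{k-1}$, and we may take $c=\max\{\Psi,1/\ell\}$. ∎

It is natural to try to improve on re-anchoring by extrapolating the anchors, keeping old ones, or adding cuts. Our last result shows that none of these improves the guarantee of Proposition 4.

Consider instances with a single term, whose index we drop. An *$(N,M,\varepsilon)$-scheme* is a deterministic procedure that knows the term but learns about $f$ only through $N$ solves. For each solve it chooses at most $M$ constraints in addition to the bounds. Each is either a linear inequality valid for $K$, or a constraint $z\in Q(a,\varepsilon')$ with any anchor and any $\varepsilon'\in[\varepsilon,1]$. The solver returns the optimal value, with optimal primal and dual solutions of its own choosing. Re-anchoring is such a scheme with $M=1$, and its guarantee holds whichever solutions are returned.

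**Proposition 6** Let $0<\varepsilon\le1$, $0<\ell<1$, $\eta>0$ and $N,M\ge1$.

(a) There is a term, given by bounds and one convex polynomial, with the following property. For every $(N,M,\varepsilon)$-scheme there are an $f$ and correct solver answers such that all $N$ relaxations have value $0$, while $Z^*\ge R_N(\varepsilon,\ell)-\eta$.

(b) There is a term for which the same holds with $Z^*\ge R_1(\varepsilon,\ell)-\eta$, for every such scheme that uses only the anchor $0$.

In both cases $f$ fixes $\lambda=\ell$, Slater's condition holds, and some optimal dual solution of (1) has $\Psi\le1$ for $a^1=0$.

**Proof:** Let $q$ be as in (11), and put $t=1-q$. Fix $r\in(0,1)$, to be taken close to $1$, and let $r'=(1+r)/2$. Choose an even integer $p$ with $Nr^p\le1/2$ and $(r')^p\le t/2$. Let $D=B=[-1/t,1/t]^n$, and let the nonlinear constraint be $\|y\|^p-1\le0$. The norm and the dimension are specified below. At the point $z=\ell\bar x$ with $x\in B$, constraint (3) reads

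$$\|tx+qa\|^p\le t+q\|a\|^p. \tag{16}$$

By Lemma 1(a), this implies the same anchored constraint for every $\varepsilon'\ge\varepsilon$.

In solve $k$ we shall find $x^k\in B$ such that $\ell\bar x^k$ satisfies all the chosen constraints. We return this point, with value $0$ and zero multipliers. After the last solve, we set $W=\operatorname{conv}\{x^1,\dots,x^N\}$ and

$$f(\lambda,\nu)=\operatorname{dist}(\nu,\ell W)\ \text{ if }\lambda=\ell,\qquad f(\lambda,\nu)=+\infty\ \text{ otherwise}.$$

Every returned point is an unconstrained minimizer of $f$, so all the answers are correct.

(a) Use the $p$-norm for the term and the $\infty$-norm for the distance. Let $p'$ be the conjugate exponent of $p$. Choose $\delta\in(0,1)$ and $n$ with

$$\left(\frac{\delta}{r'-r}\right)^p\le q-q^p,\qquad \delta\le t\,(1-2^{-1/p}),\qquad n\ge N+M\delta^{-p}.$$

Suppose that the indices $I=\{i_1,\dots,i_{k-1}\}$ have been selected. Let $a_I$ denote the restriction of an anchor $a$ to $I$, and let $A$ be the $p$-norm of its remaining coordinates. At most $\delta^{-p}$ indices $i\notin I$ have $|a_i|>\delta A$. At $\lambda=\ell$, a valid cut reads $c^Tx\le\beta$ with $\beta\ge\|c\|_{p'}$. At most $\delta^{-p'}\le\delta^{-p}$ indices have $|c_i|>\delta\|c\|_{p'}$.

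We can therefore select $i=i_k\notin I$ with $|a_i|\le\delta A$ for every chosen anchor and $|c_i|\le\delta\|c\|_{p'}$ for every chosen cut. With $e_i$ the unit vectors, put

$$x^k=r\,(e_{i_1}+\dots+e_{i_{k-1}})+\frac rt\,e_{i_k}.$$

The cuts hold, since Hölder's inequality gives $c^Tx^k\le\|c\|_{p'}(2^{-1/p}+\delta/t)\le\beta$.

To verify (16), split its left-hand side into three parts. By convexity, the coordinates in $I$ contribute at most

$$tNr^p+q\|a_I\|_p^p\le t/2+q\|a_I\|_p^p .$$

The coordinates outside $I\cup\{i\}$ contribute at most $q^pA^p$. For coordinate $i$, either $|a_i|\le r'-r$ or $r+|a_i|\le|a_i|/(r'-r)$. It therefore contributes at most

$$(r+|a_i|)^p\le(r')^p+\left(\frac{\delta A}{r'-r}\right)^p\le t/2+(q-q^p)A^p .$$

The three bounds add up to $t+q\|a\|_p^p$, as required.

It remains to estimate $Z^*$. The linear function $h(x)=\sum_{k=1}^Ntq^{k-1}x_{i_k}$ satisfies

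$$h(x^k)=r(1-q^{k-1})+rq^{k-1}=r\qquad\text{for every }k.$$

Its coefficients are nonnegative and sum to $1-q^N$. Hence $\|x\|_\infty\ge r/(1-q^N)$ on $W$. Since $C\subseteq[-1,1]^n$,

$$Z^*\ge\ell\left(\frac r{1-q^N}-1\right),$$

and the right-hand side tends to $R_N(\varepsilon,\ell)$ as $r\to1$.

(b) Use the $1$-norm for both the term and the distance, and let $n=2N+\lceil1/t\rceil^M$. A valid cut now has $\beta\ge\|c\|_\infty$. By the pigeonhole principle, in each solve there are two unused indices $i\ne i'$ with $|c_i-c_{i'}|\le2t\|c\|_\infty$ for all the chosen cuts. Put $x^k=\frac r{2t}(e_i-e_{i'})$. The cuts hold, and (16) holds for $a=0$ because $r^p\le t$.

The points $x^k$ have disjoint supports, so $\|x\|_1=r/t$ on $W$. Thus $Z^*\ge\ell(r/t-1)$, which tends to $R_1(\varepsilon,\ell)$ as $r\to1$.

In both cases $(\ell,0)$ is a Slater point, so (1) has an optimal dual solution $(\pi,\mu)$. Replace $\mu$ by a Lagrange multiplier for $\min_{y\in C}\pi^T\bar y$, which exists because $G(0)<0$. This raises $\rho$ to that minimum and preserves optimality. Since $\sigma(\pi)$ is finite, $s$ has norm at most $1$ in the dual of the distance norm. As $C$ lies in the unit ball of the distance norm, $\Psi=\psi(0)\le\max_{y\in C}(-s^Ty)\le1$. ∎

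Together, Propositions 4 and 6 show that $R_N(\varepsilon,\ell)$ is exactly the best worst-case error of these schemes over single-term instances with $\Psi\le1$ and $\lambda\ge\ell$. Letting $\ell\to0$, the best worst-case error with no restriction on $\lambda$ is exactly $\varepsilon/N$. The dimension of the hard instances grows with $N$ and $M$, so cuts may still help in low dimension.

## 4. Illustrative Example

Consider a unit that is either off, with $x=\tau=0$, or on, with $x^2\le\tau$, $0\le x\le2$ and $0\le\tau\le4$. We minimize $\lambda+\tau$ subject to $x=1/2$. The hull relaxation minimizes $\lambda+1/(4\lambda)$, so $Z^*=1$.

Only the $x$-coordinate $a$ of the anchor matters. With $y=(1/2+wa)/u$, the anchored relaxation minimizes

$$F(\lambda)=\lambda+uy^2-wa^2\qquad\text{over }1/4\le\lambda\le1 .$$

The bounds on $\tau$ are inactive in all the solves below. We have $F'(\lambda)=1-y^2+\varepsilon(y-a)^2$. At an interior minimizer, the next anchor $y$ and the error therefore satisfy

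$$y^2-1=\varepsilon(y-a)^2,\qquad \Delta=y(y-1).$$

Table 2 evaluates these formulas from $a^1=0$. The starred entries have their minimizer at $\lambda=1/4$ and equal $1-F(1/4)$.

**Table 2: Error in the bound after each solve**

| ε | Solve 1 (formula (2)) | Solve 2 | Solve 3 | Solve 4 |
|---|---|---|---|---|
| 1 | 5.0×10⁻¹ * | 1.7×10⁻¹ * | 9.0×10⁻³ | 4.0×10⁻⁵ |
| 0.5 | 3.5×10⁻¹ * | 1.1×10⁻² | 3.1×10⁻⁵ | 2.3×10⁻¹⁰ |
| 0.1 | 5.7×10⁻² | 1.5×10⁻⁴ | 1.1×10⁻⁹ | 5.6×10⁻²⁰ |

With the anchor held at the origin and $\varepsilon$ small, the error is $(1-\varepsilon)^{-1}-(1-\varepsilon)^{-1/2}\approx\varepsilon/2$. Matching three solves at $\varepsilon=0.1$ would thus require $\varepsilon\approx2\times10^{-9}$.

## 5. Conclusion

For bounded terms with continuous convex constraints, the ε-approximate perspective function does not need a small $\varepsilon$ to deliver the hull bound. Suitable anchors attain that bound for every $\varepsilon\in(0,1]$, and a closed-form update approaches it monotonically. When an optimal dual solution exists, the update has the best worst-case error among the schemes of Proposition 6.

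Every choice of anchors gives a correct mixed-integer formulation, so the procedure can be stopped at any time, and anchors can be passed from a node to its children. Good anchors depend on $f$, however, and may need to be updated after branching. Our analysis assumes that each relaxation is solved exactly. Whether the additional solves reduce total branch-and-bound time on benchmark problems remains to be tested.
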